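# Estimating the tail dependence function of an elliptical distribution in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klüppelberg, Kuhn and Peng (2007) proved asymptotic normality of a plug-in estimator for the tail dependence function of a heavy-tailed bivariate elliptical distribution. We extend their theorem to dimensions $d$ that may grow almost exponentially with the sample size $n$, simultaneously for all subsets of coordinates and all arguments. We assume that no two coordinates are perfectly correlated and that a Hall-type second-order condition holds with exponent $b$ (and, for the lower bounds, with a large enough constant). For the tail dependence function, with the error divided by the smallest argument, the minimax rate is $n^{-b/(1+2b)}+\sqrt{(\ln d)/n}$. For the stable tail dependence function, in relative error, the first term acquires a factor of order $\ln\ln d$. A rank-based estimator attains both rates under an elliptical copula with unknown margins, provided the correlations are bounded away from $\pm1$. In the elliptical model, with $k$ upper order statistics, negligible bias and $k\ln d=o(n)$, the estimated tail dependence function has a uniform Gaussian expansion. For the stable tail dependence function we also need $\ln d=o(\sqrt k)$, and this condition cannot be weakened.

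*Keywords:* asymptotic normality; elliptical distribution; high dimension; minimax rate; regular variation; tail dependence function

## 1. Introduction

Let $\boldsymbol X=(X_1,\dots,X_d)^{\mathrm T}$, $d\ge2$, have continuous marginals $F_1,\dots,F_d$, and let $\boldsymbol X_i=(X_{i1},\dots,X_{id})^{\mathrm T}$, $i\le n$, be independent copies. For a non-empty set $S\subset\{1,\dots,d\}$ and $x\in(0,\infty)^S$, the *tail dependence function* and the *stable tail dependence function* are
$$\lambda(x):=\lim_{t\to0}t^{-1}\Pr(1-F_j(X_j)\le tx_j\text{ for all }j\in S),$$
$$l(x):=\lim_{t\to0}t^{-1}\Pr(1-F_j(X_j)\le tx_j\text{ for some }j\in S).$$
Suprema over $x$ will always run over all $S$ as well. We write $x_{\min}$ and $x_{\max}$ for the smallest and largest entries of $x$.

The empirical estimator of $l$, based on $k$ upper order statistics, goes back to Huang (1992). Goix *et al.* (2015) bound its error by a quantity that grows at least linearly in $d$. Bücher *et al.* (2026) linearize it simultaneously over margins of bounded order, allowing $\ln d$ to grow like a small power of $k$. For the full function their remainder contains the term $d/\sqrt k$.

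We consider elliptical vectors
$$\boldsymbol X=\boldsymbol\mu+G\mathbf A\boldsymbol U,\tag{1}$$
where $\boldsymbol U$ is uniform on the unit sphere of $\mathbb R^d$, the generating variable $G>0$ is independent of $\boldsymbol U$, and $\mathbf{AA}^{\mathrm T}=(\sigma_j\sigma_m\rho_{jm})$ with $\sigma_j>0$ and $\rho_{jj}=1$. The matrix $R=(\rho_{jm})$ is assumed to lie in the set $\mathcal R_d$ of correlation matrices with $|\rho_{jm}|<1$ for $j\ne m$. It may be singular. If $\Pr(G>\cdot)$ is regularly varying with index $-\alpha<0$, then $\lambda=\lambda(\cdot;\alpha,R)$ and $l=l(\cdot;\alpha,R)$, where
$$\lambda(x;\alpha,R)=\frac1{c_\alpha}\mathrm E\min_{j\in S}x_j(Z_j^+)^\alpha,\qquad l(x;\alpha,R)=\frac1{c_\alpha}\mathrm E\max_{j\in S}x_j(Z_j^+)^\alpha,\tag{2}$$
$\boldsymbol Z\sim\mathcal N(0,R)$ and $c_\alpha=\mathrm E(Z_1^+)^\alpha$. This known consequence of Breiman's lemma describes the extremal $t$ model; see Klüppelberg *et al.* (2008) and Opitz (2013).

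For $d=2$, Klüppelberg *et al.* (2007) estimate $\rho_{12}$ by Kendall's tau and $\alpha$ by Hill's estimator. Their Theorem 5 gives asymptotic normality of the plug-in estimator of $\lambda$, uniformly on bounded sets. Klüppelberg *et al.* (2008) and Krajina (2012) treat elliptical copulas with unknown margins, and Einmahl *et al.* (2012) treat general parametric tail models. In all these results the dimension is fixed. In high dimensions each entry of $R$ can be estimated with error $\sqrt{(\ln d)/n}$; see, for example, Wegkamp and Zhao (2016). This does not settle the problem, because (2) involves up to $d(d-1)/2$ correlations at once and their errors could accumulate.

We show that they do not accumulate. This leads to estimators of the entire functions $\lambda$ and $l$ whose rates are minimax optimal in both $n$ and $d$, and to a high-dimensional version of the limit theorem of Klüppelberg *et al.* (2007).

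Section 2 contains the estimators and the results. Section 3 compares them with earlier work. The proofs are given in Section 4.

## 2. Methodology and main results

We measure the distance between correlation matrices on Fisher's scale,
$$D(R,R'):=\max_{j<m}|\operatorname{artanh}\rho_{jm}-\operatorname{artanh}\rho'_{jm}|,$$
and put $L_d:=\ln\ln(8d)\ge1$. Our first theorem describes how (2) depends on its parameters.

**Theorem 1.** *Let $J\subset(0,\infty)$ be a compact interval. There is a constant $C$, depending only on $J$, such that the following hold for all $d\ge2$, $\alpha\in J$, $R\in\mathcal R_d$ and all $x$.*

(i) *If $R'\in\mathcal R_d$ and $D(R,R')\le1$, then*
$$|\lambda(x;\alpha,R)-\lambda(x;\alpha,R')|\le Cx_{\min}D(R,R'),\qquad\Big|\ln\frac{l(x;\alpha,R)}{l(x;\alpha,R')}\Big|\le CD(R,R').$$

(ii) *The derivatives $\mathcal B_\lambda(x):=\partial_\alpha\lambda(x;\alpha,R)$ and $\mathcal B_l(x):=\partial_\alpha\ln l(x;\alpha,R)$ exist and satisfy*
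$$|\mathcal B_\lambda(x)|\le Cx_{\min},\qquad|\mathcal B_l(x)|\le CL_d.$$
*As functions of $\alpha\in J$ they are Lipschitz, with constants $Cx_{\min}$ and $C\ln d$ respectively.*

Next we specify the models. All bivariate margins of (1) have the same generating variable $G_2:=G(U_1^2+U_2^2)^{1/2}$, which equals $G$ when $d=2$. Fix $0<\alpha_0<\alpha_1$, $b>0$, $K\ge1$ and $\rho_0\in(0,1)$. Our second-order condition is that, for some $y_0>0$,
$$|\Pr(G_2>y)-\tau(y)|\le K\tau(y)^{1+b}\quad\text{for all }y>0,\qquad\tau(y):=(y/y_0)^{-\alpha}.\tag{3}$$
Every tail of the form $(y/y_0)^{-\alpha}(1+O(y^{-\alpha b}))$ satisfies (3) for some $K$. In the notation of Klüppelberg *et al.* (2007), $b=-\beta/\alpha$.

Let $\mathcal E_d$ be the class of laws (1) for which $R\in\mathcal R_d$, $\Pr(G>\cdot)$ is regularly varying with index $-\alpha$, $\alpha\in[\alpha_0,\alpha_1]$, and (3) holds. Let $\mathcal C_d$ be the class of laws with continuous marginals whose copula is that of a member of $\mathcal E_d$ with $\max_{j<m}|\rho_{jm}|\le\rho_0$. From now on, $c$ and $C$ denote positive constants that depend only on $\alpha_0,\alpha_1,b,K$ and $\rho_0$.

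In each model we construct estimators $\hat z_{jm}$ of $z_{jm}:=\operatorname{artanh}\rho_{jm}$ and $\hat\alpha$ of $\alpha$.

*The elliptical model $\mathcal E_d$.* Let $n':=\lfloor n/2\rfloor$. Let $q^-_{jm}$ and $q^+_{jm}$ be the $\lceil n'/4\rceil$th and $\lceil3n'/4\rceil$th smallest of the ratios
$$(X_{2i,j}-X_{2i-1,j})/(X_{2i,m}-X_{2i-1,m}),\qquad i\le n'.$$
Put
$$\hat z_{jm}:=\operatorname{arsinh}\frac{q^+_{jm}+q^-_{jm}}{q^+_{jm}-q^-_{jm}}.$$
This estimator uses the classical fact that such ratios are Cauchy distributed. Its accuracy does not deteriorate as $|\rho_{jm}|\to1$.

For $\alpha$ we use the centred Hill estimator suggested in Remark 1(iii) of Klüppelberg *et al.* (2007). Let $\hat\mu_1,\hat\mu_2$ be the sample medians of the first two coordinates, and let $\hat V_{(1)}\ge\dots\ge\hat V_{(n)}$ be the ordered Euclidean norms of $(X_{i1}-\hat\mu_1,X_{i2}-\hat\mu_2)$. Put
$$\hat\alpha:=\Big(\frac1k\sum_{i=1}^k\ln\frac{\hat V_{(i)}}{\hat V_{(k+1)}}\Big)^{-1}.$$

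*The copula model $\mathcal C_d$.* Let $\hat\tau_{jm}$ be Kendall's tau, let $\tilde\rho_{jm}$ be $\sin(\pi\hat\tau_{jm}/2)$ truncated to $[-\rho_0,\rho_0]$, and put $\hat z_{jm}:=\operatorname{artanh}\tilde\rho_{jm}$. The tail dependence coefficient of a pair with correlation $\rho$ is
$$\chi(\alpha,\rho)=\int_{(\arccos\rho)/2}^{\pi/2}(\cos\theta)^\alpha\,\mathrm d\theta\Big/\int_0^{\pi/2}(\cos\theta)^\alpha\,\mathrm d\theta\tag{4}$$
(Hult and Lindskog 2002). Let $k\hat\chi$ be the number of $i$ for which $X_{i1}$ and $X_{i2}$ are both among the $k$ largest values of their coordinate. Following the inversion idea of Klüppelberg *et al.* (2008), let $\hat\alpha$ minimize $|\chi(a,\tilde\rho_{12})-\hat\chi|$ over $a\in[\alpha_0,\alpha_1]$.

In both models, let $\hat R$ minimize $\max_{j<m}|\operatorname{artanh}r_{jm}-\hat z_{jm}|$ over $(r_{jm})\in\mathcal R_d$. The sublevel sets of this criterion are compact and convex, so a minimizer exists; we take the one of least Frobenius norm. Our estimators are
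$$\hat\lambda(x):=\lambda(x;\hat\alpha,\hat R),\qquad\hat l(x):=l(x;\hat\alpha,\hat R).$$
Their errors are measured by
$$\Delta_\lambda:=\sup_x\frac{|\hat\lambda(x)-\lambda(x)|}{x_{\min}},\qquad\Delta_l:=\sup_x\Big|\ln\frac{\hat l(x)}{l(x)}\Big|.$$

**Theorem 2.** *There are constants $c,C$ with the following property. Let the law of $\boldsymbol X$ belong to $\mathcal E_d$ or to $\mathcal C_d$, and use the corresponding estimators. If $1\le t\le ck$, $k\le cn$ and $\ln d\le cn$, then, with probability at least $1-Ce^{-t}$,*
$$\Delta_\lambda\le C\Big\{\sqrt{\frac tk}+\Big(\frac kn\Big)^b+\sqrt{\frac{\ln d}n}\Big\},\qquad\Delta_l\le C\Big\{L_d\Big(\sqrt{\frac tk}+\Big(\frac kn\Big)^b\Big)+\sqrt{\frac{\ln d}n}\Big\}.$$

These bounds are optimal, including the iterated logarithm.

**Theorem 3.** *There is $K_0=K_0(\alpha_0,\alpha_1,b)$ such that the following holds for $K\ge K_0$. For $\mathcal P=\mathcal E_d$ or $\mathcal P=\mathcal C_d$, and all $n,d\ge2$,*
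$$\inf_{\hat\lambda}\sup_{\mathcal P}\mathrm E(1\wedge\Delta_\lambda)\asymp1\wedge\Big(n^{-b/(1+2b)}+\sqrt{\frac{\ln d}n}\Big),$$
$$\inf_{\hat l}\sup_{\mathcal P}\mathrm E(1\wedge\Delta_l)\asymp1\wedge\Big(L_d\,n^{-b/(1+2b)}+\sqrt{\frac{\ln d}n}\Big).$$
*The infima are over all estimators, and the implied constants do not depend on $n$ or $d$. For large $n$, the estimators above attain these rates with $k=\lceil n^{2b/(1+2b)}\rceil$.*

In the limit theorem, $d$, $k$ and the law of $\boldsymbol X$ may all depend on $n$. Put $\xi_n:=\sqrt k(\hat\alpha-\alpha)$.

**Theorem 4.** *Let the laws belong to $\mathcal E_d$ or to $\mathcal C_d$. Suppose that $k\to\infty$, $\sqrt k(k/n)^b=O(1)$ and $k\ln d=o(n)$. Then $\xi_n=O_p(1)$, and the following hold.*

(i) *We have*
$$\sup_x\frac1{x_{\min}}\big|\sqrt k(\hat\lambda(x)-\lambda(x))-\mathcal B_\lambda(x)\xi_n\big|=o_p(1).$$

(ii) *If also $\ln d=o(\sqrt k)$, then*
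$$\sup_x\Big|\sqrt k\ln\frac{\hat l(x)}{l(x)}-\mathcal B_l(x)\xi_n\Big|=o_p(1).$$

(iii) *In the model $\mathcal E_d$, if $\sqrt k(k/n)^b\to0$, then $\xi_n/\alpha\xrightarrow d\mathcal N(0,1)$.*

(iv) *Suppose that $K\ge K_0$, $\sqrt k(k/n)^b\to0$ and $\liminf(\ln d)/\sqrt k>0$. Then there are laws in $\mathcal E_d$ and points $x_n$ such that $\sqrt k\ln(\hat l(x_n)/l(x_n))-B_n\xi_n$ fails to converge to zero in probability for every choice of constants $B_n$.*

**Remark 1.** (a) The proofs of (i) and (ii) use only $\xi_n=O_p(1)$ and $D(\hat R,R)=o_p(k^{-1/2})$. Other estimators with these properties may be substituted, and (3) is then not needed.

(b) If $k(\ln d)/n\to\infty$, Theorem 3 shows that no estimator has risk $O(k^{-1/2})$ over the model. The condition $k\ln d=o(n)$ is therefore essentially necessary.

## 3. Comparisons

Consider first a fixed bivariate law satisfying the assumptions of Theorem 5 of Klüppelberg *et al.* (2007). Their function $\mathcal B_{(15)}$ is $\mathcal B_\lambda$, and their estimators of $\alpha$ and $\rho_{12}$ meet the requirements of Remark 1(a). Thus Theorem 4(i) contains their expansion. It strengthens it from bounded sets to the whole quadrant, with the weight $1/x_{\min}$. By Theorem 4(i) and (iii), an expansion with the same variance $\alpha^2\mathcal B_\lambda(x)^2$ holds for all subsets of coordinates at once, as long as the bias is negligible and $\ln d=o(n/k)$.

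Second, consider Huang's estimator of $l$, which never exceeds $n/k$. For $R=I$ we have $l(1,\dots,1)\ge c(\ln d)^{\alpha/2}$. Huang's estimator is therefore inconsistent in relative error whenever $(\ln d)^{\alpha/2}k/n\to\infty$. For example, take $k\asymp n^{2b/(1+2b)}$ and $\ln d\asymp n^\gamma$ with $2/\{\alpha(1+2b)\}<\gamma<1$. Then Huang's estimator is inconsistent, whereas Theorem 2 gives
$$\Delta_l=O_p\big(n^{-b/(1+2b)}\ln n+n^{(\gamma-1)/2}\big).$$
This gain relies on the elliptical structure, which the results of Goix *et al.* (2015) and Bücher *et al.* (2026) do not assume.

Third, Theorem 1(i) is a Gaussian comparison inequality. For probabilities of rectangles, Proposition 1.1 of Fang *et al.* (2023) gives a bound with a factor $\ln d$, whose constant grows as a correlation approaches $\pm1$. See also arXiv:2612.20356 for a relative comparison of tails of Gaussian maxima. Both papers use the method of Nazarov (2003), which sweeps out disjoint regions from the faces of a polyhedron, and so does Step 3 below. We remove the dependence on $d$ by integrating over the level and using the weighted identity (10).

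Our results have some limits. The optimal $k$ depends on $b$, and we do not determine the minimax constants. The rank-based result requires the bound $\rho_0$. The error of $\hat\lambda$ is controlled relative to $x_{\min}$, not relative to $\lambda(x)$, which may be exponentially small in $|S|$.

## 4. Proofs

**Proof of Theorem 1.** Here $C$ depends only on $J$. The case $|S|=1$ is trivial and the asserted bounds increase with $d$, so we may take $S=\{1,\dots,d\}$. Until Step 6 we assume that $R$ is non-singular.

Let $\Phi$ be the distribution function of $\mathcal N(0,R)$, with partial derivatives $\Phi_j$ and $\Phi_{jm}$. Let $\varphi$ and $\Psi$ be the standard normal density and survival function. For $s>0$ put
$$u_j:=(s/x_j)^{1/\alpha},\qquad v_j:=\ln u_j,\qquad u_*:=\max_ju_j=(s/x_{\min})^{1/\alpha}.$$
Integrals without stated limits are over $s\in(0,\infty)$. By (2),
$$N_-:=c_\alpha\lambda=\int\Phi(-u),\qquad N_+:=c_\alpha l=\int(1-\Phi(u)).$$
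We treat both cases together, using a sign $\kappa=\pm1$. Put $p_j:=\Phi_j(\kappa u)$ and, for $j\ne m$, $p_{jm}:=\Phi_{jm}(\kappa u)$. Then
$$0\le p_j\le\varphi(u_j),\qquad0\le p_{jm}\le\varphi_{\rho_{jm}}(u_j,u_m),\tag{5}$$
where $\varphi_\rho$ is the standard bivariate normal density with correlation $\rho$.

The density $f$ of $\boldsymbol Z$ satisfies $\sum_m\rho_{jm}\partial_mf(y)=-y_jf(y)$. Integrating over the coordinates other than the $j$th gives
$$\Phi_{jj}(\kappa u)=-\kappa u_jp_j-\sum_{m\ne j}\rho_{jm}p_{jm}.\tag{6}$$
Let $T:=\alpha s\,\mathrm d/\mathrm ds$, so that $Tu_j=u_j$ and $Tv_j=1$. We shall integrate by parts in the form $\int g\,Th=-\int(\alpha g+Tg)h$. By (5) and (6), all boundary terms below vanish and differentiation under the integral sign is permitted.

*Step 1: derivatives.* Plackett's (1954) identity $\partial\Phi/\partial\rho_{jm}=\Phi_{jm}$ gives
$$\frac{\partial N_\kappa}{\partial\rho_{jm}}=-\kappa\int p_{jm}.\tag{7}$$
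Let $F(v):=\kappa\Phi(\kappa e^v)$. Its partial derivatives are $F_j=u_jp_j$ and, for $j\neq m$, $F_{jm}=\kappa u_ju_mp_{jm}$. Since $\partial_\alpha v_j=-v_j/\alpha$,
$$\alpha\,\partial_\alpha N_\kappa=\int\sum_jv_ju_jp_j,\tag{8}$$
and $\alpha^2\partial_\alpha^2N_\kappa=-\int(2\sum_jv_jF_j+\sum_{j,m}v_jv_mF_{jm})$. Now
$$\sum_{j,m}v_jv_mF_{jm}=\sum_jv_j^2\,TF_j-\sum_{j<m}(v_j-v_m)^2F_{jm},$$
and $\int v_j^2\,TF_j=-\int(\alpha v_j^2+2v_j)F_j$. Also $u_ju_m(v_j-v_m)^2\le(u_j-u_m)^2$, because the geometric mean is at most the logarithmic mean. Hence
$$\alpha^2|\partial^2_\alpha N_\kappa|\le\alpha\int\sum_jv_j^2u_jp_j+\int\sum_{j<m}(u_j-u_m)^2p_{jm}.\tag{9}$$

*Step 2: a weighted identity.* By (6),
$$Tp_j=-u_j^2p_j+\kappa\sum_{m\ne j}(u_m-\rho_{jm}u_j)p_{jm}.$$
Multiply by a weight $w_j=w_j(s)$, sum over $j$ and integrate by parts. For each of the three choices of weights made below, this yields
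$$\kappa\int\sum_{j<m}\Gamma_{jm}p_{jm}=\int\sum_j(u_j^2w_j-\alpha w_j-Tw_j)p_j,\tag{10}$$
where
$$\Gamma_{jm}:=(w_j-w_m)(u_m-u_j)+(1-\rho_{jm})(u_jw_j+u_mw_m).$$

*Step 3: a geometric bound.* Write $Z_j=\langle a_j,\boldsymbol Y\rangle$, where the $a_j$ are linearly independent unit vectors and $\boldsymbol Y$ is standard normal in $\mathbb R^d$, with density $\varphi^{(d)}$. Consider the polyhedron
$$Q:=\{y:\langle a_j,y\rangle\le\kappa u_j\text{ for all }j\}.$$
Let $Q_j$ be the face on which exactly the $j$th constraint is active, and $Q_{jm}$ the face on which exactly the $j$th and $m$th are active. In terms of surface integrals,
$$p_j=\int_{Q_j}\varphi^{(d)},\qquad p_{jm}=(1-\rho_{jm}^2)^{-1/2}\int_{Q_{jm}}\varphi^{(d)}.$$
Consider the sets
$$\{y+ra_j:y\in Q_j,\ 0<r<1\},\qquad\{y+ra_j+r'a_m:y\in Q_{jm},\ 0<r,r'<\tfrac12\}.$$
They are pairwise disjoint, since in each case $y$ is the nearest point of $Q$ to the displaced point.

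Each displacement $h$ has $\|h\|\le1$, and $\varphi^{(d)}(y+h)=\varphi^{(d)}(y)\exp(-\langle y,h\rangle-\|h\|^2/2)$. We have $\langle y,h\rangle\le1$ if $\kappa=-1$, and also if $\kappa=1$ and the active $u_j$ are at most one. The Jacobian for the second set is $(1-\rho_{jm}^2)^{1/2}$. In these cases, therefore, the two sets have Gaussian measure at least $e^{-3/2}p_j$ and $e^{-3/2}(1-\rho_{jm}^2)p_{jm}/4$ respectively.

For $\kappa=-1$, all the sets lie in the half-space $\langle a_{j_*},y\rangle\le1-u_*$, where $u_{j_*}=u_*$. For $\kappa=1$, note that $u_j\le1$ forces $s\le x_{\max}$. Thus
$$\sum_jp_j+\sum_{j<m}(1-\rho_{jm}^2)p_{jm}\le C\Psi(u_*-1)\qquad(\kappa=-1),\tag{11}$$
$$\sum_{j:\,u_j\le1}p_j+\sum_{j<m:\,u_j,u_m\le1}(1-\rho_{jm}^2)p_{jm}\le C\,\boldsymbol 1\{s\le x_{\max}\}\qquad(\kappa=1).\tag{12}$$

*Step 4: the function $\lambda$.* Let $\kappa=-1$. The substitution $s=x_{\min}u_*^\alpha$ shows that $\int(1+u_*^2)\Psi(u_*-1)\le Cx_{\min}$. By (7) and (11),
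$$\sum_{j<m}(1-\rho_{jm}^2)\Big|\frac{\partial N_-}{\partial\rho_{jm}}\Big|\le Cx_{\min}.\tag{13}$$
Since $u_j(|v_j|+v_j^2)\le C(1+u_*^2)$, the right-hand side of (8) and the first term on the right of (9) are also at most $Cx_{\min}$ in absolute value.

For the second term take $w_j:=u_*-u_j\ge0$. Then $Tw_j=w_j$ and $\Gamma_{jm}\ge(u_j-u_m)^2$. By (10) and (11),
$$\int\sum_{j<m}(u_j-u_m)^2p_{jm}\le(\alpha+1)\int u_*\sum_jp_j\le Cx_{\min}.$$
Together with $N_-\le c_\alpha x_{\min}$, this proves
$$N_-+|\partial_\alpha N_-|+|\partial_\alpha^2N_-|\le Cx_{\min}.\tag{14}$$

*Step 5: the function $l$.* Let $\kappa=1$. We have $x_{\max}\le CN_+$. Since $T\Phi(u)=\sum_ju_jp_j$, we also have
$$\int\sum_ju_jp_j=\alpha N_+.\tag{15}$$

First take $w_j:=1/(1\vee u_j)$. Every $\Gamma_{jm}$ is non-negative, and $\Gamma_{jm}\ge1-\rho_{jm}\ge(1-\rho_{jm}^2)/2$ if $u_j\vee u_m>1$. Moreover, $u_j^2w_j-Tw_j\le2u_j$. By (10) and (15),
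$$\int\sum_{j<m:\,u_j\vee u_m>1}(1-\rho_{jm}^2)p_{jm}\le4\alpha N_+.$$
The remaining pairs contribute at most $Cx_{\max}$, by (12). Hence
$$\sum_{j<m}(1-\rho_{jm}^2)\Big|\frac{\partial\ln N_+}{\partial\rho_{jm}}\Big|\le C.\tag{16}$$

Next put $\omega:=(8\ln d)^{1/2}>1$. Then
$$\int_{\{u_j>\omega\}}u_j^3\varphi(u_j)=\alpha x_j\int_\omega^\infty y^{\alpha+2}\varphi(y)\,\mathrm dy\le Cx_{\max}d^{-2}.\tag{17}$$
Split according to whether $u_j\le1$, $1<u_j\le\omega$ or $u_j>\omega$. Using (12) in the first range, (15) in the second, and (5) and (17) in the third, we get for $r=1,2$
$$\int\sum_j|v_j|^ru_jp_j\le Cx_{\max}+(\ln\omega)^r\alpha N_+\le CL_d^rN_+.\tag{18}$$

Finally take $w_j:=(\omega-u_j)^+$. Every $\Gamma_{jm}$ is again non-negative, and $\Gamma_{jm}\ge(u_j-u_m)^2$ if $u_j,u_m\le\omega$. Also $u_j^2w_j-Tw_j\le(\omega^2/4+1)u_j$. By (10) and (15), the pairs with $u_j,u_m\le\omega$ contribute at most $C(\ln d)N_+$ to the last term of (9).

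For any other pair, label the indices so that $u_j\ge u_m$; then $u_j>\omega$. Put $\rho=\rho_{jm}$, $\vartheta=(1-\rho^2)^{1/2}$ and $y=(u_m-\rho u_j)/\vartheta$. By (5), $p_{jm}\le\varphi(u_j)\varphi(y)/\vartheta$.

- If $\rho\ge-1/2$, then $0\le u_j-u_m=(1-\rho)u_j-\vartheta y\le\vartheta(\sqrt3u_j+|y|)$.
- If $\rho<-1/2$, then $1/\vartheta\le2y$ and $0\le u_j-u_m\le u_j$.

In both cases $(u_j-u_m)^2p_{jm}\le Cu_j^2\varphi(u_j)$. By (17), these pairs contribute at most $Cx_{\max}$ in total. Combining this with (8), (9), (18) and $L_d^2\le C\ln d$, we obtain
$$|\partial_\alpha\ln N_+|\le CL_d,\qquad|\partial_\alpha^2\ln N_+|\le C\ln d.\tag{19}$$

*Step 6: conclusion.* The function $c_\alpha$ is smooth and positive, so (14) and (19) give (ii) for non-singular $R$.

Let $R$ and $R'$ be non-singular with $D(R,R')\le1$. Between $\rho_{jm}$ and $\rho'_{jm}$, the quantity $1-r^2$ varies by a factor of at most $e^2$. Hence $|\rho'_{jm}-\rho_{jm}|\le e^2D(R,R')(1-r^2)$ for every $r$ between them. Integrating (13) and (16) along the segment from $R$ to $R'$ gives (i).

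For general matrices, replace $R$ by $(1-\eta)R+\eta I$, and likewise $R'$. This does not increase $D$, and the functions (2) converge as $\eta\downarrow0$. So (i) passes to the limit, and (ii) does so by the Arzelà–Ascoli theorem. □

**Lemma 5.** *Under the assumptions of Theorem 2, with probability at least $1-Ce^{-t}$,*
$$D(\hat R,R)\le C\sqrt{(\ln d+t)/n},\qquad|\hat\alpha-\alpha|\le C\{\sqrt{t/k}+(k/n)^b\}.$$

**Proof.** *Correlations.* By the definition of $\hat R$,
$$D(\hat R,R)\le2\max_{j<m}|\hat z_{jm}-z_{jm}|.$$
In $\mathcal C_d$ we have $\mathrm E\hat\tau_{jm}=(2/\pi)\arcsin\rho_{jm}$ (Hult and Lindskog 2002, Theorem 4.2). Hoeffding's inequality for $U$-statistics and a union bound give the first assertion, because artanh is Lipschitz on $[-\rho_0,\rho_0]$.

In $\mathcal E_d$, the difference $\boldsymbol X_{2i}-\boldsymbol X_{2i-1}$ is the image under $\mathbf A$ of a spherically distributed vector that is almost surely non-zero. The projection of that vector onto any plane has a uniform direction. For fixed $j<m$, the ratios can therefore be written as
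$$(\sigma_j/\sigma_m)\big(\rho_{jm}+(1-\rho_{jm}^2)^{1/2}\zeta_i\big),$$
with independent standard Cauchy variables $\zeta_i$. If $\zeta^\pm$ are their sample quartiles, then
$$\sinh\hat z_{jm}=\frac{2\sinh z_{jm}+\zeta^++\zeta^-}{\zeta^+-\zeta^-}.$$
The function arsinh is 1-Lipschitz, and $|\operatorname{arsinh}(ay)-\operatorname{arsinh}y|\le|\ln a|$ for $a>0$. So $|\zeta^\pm\mp1|\le\delta\le1/2$ implies $|\hat z_{jm}-z_{jm}|\le3\delta$. By Hoeffding's inequality, this condition fails with probability at most $Ce^{-cn\delta^2}$. A union bound completes the argument.

*Tails of products.* If $H\ge0$ is independent of $G_2$, conditioning on $H$ in (3) gives
$$|\Pr(G_2H>y)-\tau(y)\mathrm EH^\alpha|\le K\tau(y)^{1+b}\,\mathrm EH^{\alpha(1+b)}.\tag{20}$$
Suppose that $H\le1$ and $\mathrm EH^\alpha\ge c$. Inverting (20) shows that the upper $p$-quantile $q_H(p)$ of $G_2H$ satisfies
$$\ln q_H(p)=\ln y_0+\alpha^{-1}\ln(\mathrm EH^\alpha/p)+O(p^b),\qquad0<p\le c.\tag{21}$$

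*The index in $\mathcal E_d$.* Let $V_i$ be the norm of $(X_{i1}-\mu_1,X_{i2}-\mu_2)$. It is distributed as $\sigma G_2H$, where $\sigma^2$ is the largest eigenvalue of the leading $2\times2$ block of $\mathbf{AA}^{\mathrm T}$. Here $|\cos\Theta|\le H\le1$ for a uniform angle $\Theta$.

We may write $V_i=\sigma q_H(\eta_i)$ with independent uniform variables $\eta_i$, whose order statistics are $\eta_{(1)}\le\dots\le\eta_{(n)}$. By Chernoff's bound, $\eta_{(k+1)}\le4k/n$ with probability at least $1-e^{-k}$. On this event, (21) shows that the $k+1$ largest $V_i$ exceed $c\sigma y_0$. It also shows that their Hill statistic equals $\bar E_k/\alpha+O((k/n)^b)$, where
$$\bar E_k:=\frac1k\sum_{i=1}^k\ln\frac{\eta_{(k+1)}}{\eta_{(i)}}$$
is distributed as the mean of $k$ independent standard exponential variables.

It remains to account for the centring. By (3), there is $g=Cy_0$ with $\Pr(G_2\le g)\ge1/2$. Since $X_j-\mu_j$ is distributed as $\sigma_jG_2\cos\Theta$,
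$$\Pr(0<X_j-\mu_j\le\sigma_jgy)\ge y/(2\pi),\qquad0<y\le1,$$
and the same holds on the negative side. By Hoeffding's inequality, $|\hat\mu_j-\mu_j|\le C\sigma y_0\sqrt{t/n}$ for $j=1,2$, with probability at least $1-Ce^{-t}$. Replacing $\mu_j$ by $\hat\mu_j$ changes each norm, and hence each order statistic, by at most $C\sigma y_0\sqrt{t/n}$. Consequently, with probability at least $1-Ce^{-t}$,
$$|1/\hat\alpha-\bar E_k/\alpha|\le C\{(k/n)^b+\sqrt{t/n}\}.\tag{22}$$
Bernstein's inequality for $\bar E_k$ now gives the second assertion.

*The index in $\mathcal C_d$.* For $j=1,2$, let $M_j$ count the $i$ with $1-F_j(X_{ij})\le k/n$, and let $M_{12}$ count the $i$ satisfying both inequalities. The set counted by $M_j$ and the set of the $k$ largest observations in coordinate $j$ are nested. Hence
$$|k\hat\chi-M_{12}|\le|M_1-k|+|M_2-k|.$$
The three counts are binomial with means at most $k$, and $\mathrm EM_1=\mathrm EM_2=k$. By Bernstein's inequality, each is within $C\sqrt{kt}$ of its mean with probability at least $1-Ce^{-t}$.

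Put $H_1:=(\cos\Theta)^+$ and $H_2:=H_1\wedge(\cos(\Theta-\arccos\rho_{12}))^+$. By (20) and (21),
$$\frac{\mathrm EM_{12}}k=\frac nk\Pr\big(G_2H_2>q_{H_1}(k/n)\big)=\frac{\mathrm EH_2^\alpha}{\mathrm EH_1^\alpha}+O((k/n)^b).$$
The ratio of expectations equals $\chi(\alpha,\rho_{12})$.

By (4), $\partial_\alpha\chi$ is the covariance of $\boldsymbol1\{\theta>(\arccos\rho)/2\}$ and $\ln\cos\theta$ under the density proportional to $(\cos\theta)^\alpha$ on $(0,\pi/2)$. It is therefore negative. Also $\partial_\rho\chi>0$. By continuity,
$$c\le-\partial_\alpha\chi\le C,\qquad c\le\partial_\rho\chi\le C\qquad\text{on }[\alpha_0,\alpha_1]\times[-\rho_0,\rho_0].\tag{23}$$
The definition of $\hat\alpha$ then gives
$$c|\hat\alpha-\alpha|\le2|\chi(\alpha,\tilde\rho_{12})-\hat\chi|\le C|\tilde\rho_{12}-\rho_{12}|+2|\chi(\alpha,\rho_{12})-\hat\chi|.$$
Since $|\tilde\rho_{12}-\rho_{12}|\le C\sqrt{t/n}$ with probability at least $1-Ce^{-t}$, the lemma follows. □

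**Proof of Theorem 2.** Choose the constant $c$ in the assumptions so small that, on the event of Lemma 5, $D(\hat R,R)\le1$ and $\hat\alpha\in J:=[\alpha_0/2,2\alpha_1]$. Pass from $(\hat\alpha,\hat R)$ to $(\hat\alpha,R)$ by Theorem 1(i), and then to $(\alpha,R)$ by Theorem 1(ii). This gives
$$\Delta_\lambda\le C\{|\hat\alpha-\alpha|+D(\hat R,R)\},\qquad\Delta_l\le C\{L_d|\hat\alpha-\alpha|+D(\hat R,R)\}.$$
Now apply Lemma 5 and $\sqrt{t/n}\le\sqrt{t/k}$. □

**Proof of Theorem 3.** If $n$ is bounded or $\ln d>cn$, the claimed rates are bounded below, so the upper bounds are trivial. Otherwise, integrate the bounds of Theorem 2 over $t\in[1,ck]$, with the stated $k$. The remaining probability is at most $Ce^{-ck}\le C/\sqrt k$. This proves the upper bounds.

For the lower bounds we use Le Cam's testing argument. Suppose that every member of a finite family of alternatives has its target function at distance at least $\eta$ from that of a null law. Suppose also that the mixture of their $n$-sample laws is within total variation distance $1/4$ of the null $n$-sample law. Since both losses are metrics, the minimax risk is then at least $c(1\wedge\eta)$.

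All our examples have the form $\boldsymbol X=W\boldsymbol Z$, with $W>0$ independent of $\boldsymbol Z\sim\mathcal N(0,R)$ and $\max_{j<m}|\rho_{jm}|\le\rho_0$. The variable $W$ will satisfy the analogue of (3) with constant $K_1:=1\vee(\alpha_0b)^{-1}$. Then $G$ has a regularly varying tail of the same index, and $G_2$ is distributed as $WH$, where $H$ is an independent norm of a standard bivariate normal vector. By the argument for (20), these laws lie in $\mathcal E_d\cap\mathcal C_d$ as soon as
$$K\ge K_0:=K_1\max_{\alpha\in[\alpha_0,\alpha_1]}\frac{\mathrm EH^{\alpha(1+b)}}{(\mathrm EH^\alpha)^{1+b}}.$$

*Perturbing the index.* We use a construction of the type introduced by Hall and Welsh (1984). Let $R=I$. Under the null law, let $\Pr(W>y)=1\wedge y^{-\alpha_0}$. Put
$$p:=c_1n^{-1/(1+2b)},\qquad\delta:=p^b,\qquad\alpha':=\alpha_0+\delta,\qquad y_1:=p^{-1/\alpha_0},$$
with $c_1$ so small that $p<1$ and $\alpha'\le\alpha_1$. Under the alternative, keep the same tail for $y\le y_1$, and let $\Pr(W>y)=\tau'(y):=p(y/y_1)^{-\alpha'}$ for $y>y_1$.

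Both laws of $W$ satisfy the required condition. Wherever $\tau\ge1$ or $\tau'\ge1$, the corresponding inequality is automatic, and this covers $y<1$. It remains to check the alternative for $1\le y\le y_1$. There,
$$\Big|\frac{\Pr(W>y)}{\tau'(y)}-1\Big|=1-\Big(\frac y{y_1}\Big)^\delta\le\delta\ln\frac{y_1}y\le\frac{\tau'(y)^b}{\alpha'b}.$$

The Kullback–Leibler divergence between the two samples is at most
$$np\{\alpha'/\alpha_0-1-\ln(\alpha'/\alpha_0)\}\le np\delta^2/(2\alpha_0^2).$$
For small $c_1$ this is at most $1/8$, so Pinsker's inequality bounds the total variation distance by $1/4$. By (23), the two functions $\lambda$ are at distance at least $c\delta$.

For $l$ we claim that, when $R=I$,
$$\mathcal B_l(1,\dots,1)\ge cL_d\qquad\text{for all }\alpha\in[\alpha_0,\alpha_1].\tag{24}$$
Let $M:=\max_jZ_j^+$. The left-hand side is the mean of $\ln y$ under the density proportional to $y^\alpha\varphi(y)(1-\Psi(y))^{d-1}$ on $(0,\infty)$, minus its mean under the density proportional to $y^\alpha\varphi(y)$. The ratio of these densities is strictly increasing, so the difference is positive. It is continuous in $\alpha$, which proves (24) for bounded $d$.

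For large $d$ we have $\Pr(M\ge\sqrt{\ln d})\ge1/2$. The function $\alpha\mapsto\ln\mathrm EM^\alpha$ is convex and has a non-positive limit at $0$. Its derivative is therefore at least
$$\alpha^{-1}\ln\mathrm EM^\alpha\ge\tfrac12\ln\ln d-C.$$
This proves (24). The two functions $l$ are thus at distance at least $c\delta L_d$. As $\delta\asymp n^{-b/(1+2b)}$, we obtain the first terms of the lower bounds.

*Perturbing the correlations.* Keep the null law. Put $d':=\lfloor d/2\rfloor$ and
$$\varepsilon^2:=\min\{\rho_0^2,\ 1/4,\ \ln(1+d')/(8n)\}.$$
For $j\le d'$, the $j$th alternative has $\rho_{2j-1,2j}=\varepsilon$ and all other correlations zero. By (23) and $l(1,1)=2-\chi$, each alternative is at distance at least $c\varepsilon$ from the null in both losses.

The total variation distance can only increase if the Gaussian vectors are observed in place of the $\boldsymbol X_i$. Under the null, the $d'$ Gaussian likelihood ratios are independent, each with mean $1$ and second moment $(1-\varepsilon^2)^{-n}$. The chi-squared divergence of the uniform mixture from the null is therefore
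$$\frac{(1-\varepsilon^2)^{-n}-1}{d'}\le\frac{(1+d')^{1/4}-1}{d'}\le\frac14.$$
So the total variation distance is at most $1/4$. Since $\varepsilon\asymp1\wedge\sqrt{(\ln d)/n}$, this gives the second terms. □

**Proof of Theorem 4.** By Lemma 5, $\xi_n=O_p(1)$ and
$$\sqrt k\,D(\hat R,R)=O_p\big(\sqrt{k(\ln d)/n}\big)=o_p(1).$$
By Theorem 1, with probability tending to one, the suprema in (i) and (ii) are at most
$$C\sqrt k\,D(\hat R,R)+C\frac{\xi_n^2}{\sqrt k}\qquad\text{and}\qquad C\sqrt k\,D(\hat R,R)+C\frac{\xi_n^2\ln d}{\sqrt k},$$
respectively. This proves (i) and (ii). Part (iii) follows from (22), with $t\to\infty$ sufficiently slowly, and the central limit theorem for $\bar E_k$.

For (iv), take the null law from the proof of Theorem 3, so that $R=I$ and $\alpha=\alpha_0$. Split the coordinates into two groups, of sizes $d_2:=\lfloor\sqrt d\rfloor$ and $d_1:=d-d_2$. For $r=1,2$, define $a_r$ by $\Psi(a_r)=1/d_r$, and let $M_r$ be the maximum of the $Z_j$ in group $r$. Then $a_1^2\sim2\ln d$ and $a_2^2\sim\ln d$. Let $x_n$ have the entry $a_r^{-\alpha}$ throughout group $r$.

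By moment convergence for normal maxima (Pickands 1968), every moment of $a_r(M_r-a_r)$ is bounded as $d\to\infty$. For $\gamma\in[\alpha/2,3\alpha/2]$ and an integer $q\ge3\alpha/2$, we have $|(y^+)^\gamma-1|\le C(|y-1|+|y-1|^q)$ for all real $y$. Hence
$$\mathrm E|(M_r^+/a_r)^\gamma-1|\le C/\ln d.$$
It follows that, uniformly for $|h|\le\alpha/2$,
$$c_{\alpha+h}\,l(x_n;\alpha+h,I)=\mathrm E\max_ra_r^h(M_r^+/a_r)^{\alpha+h}=\big(1+O(1/\ln d)\big)\max_ra_r^h.$$
Take $h=\hat\alpha-\alpha$, and use Theorem 1(i) to replace $\hat R$ by $I$. We obtain
$$\sqrt k\ln\frac{\hat l(x_n)}{l(x_n)}-B_n\xi_n=\max(\beta_{1n}\xi_n,\beta_{2n}\xi_n)+e_n,$$
where $\beta_{rn}:=\ln a_r-\partial_\alpha\ln c_\alpha-B_n$. Since $\sqrt k/\ln d$ is bounded, there is a constant $C'$ with $\Pr(|e_n|\le C')\to1$.

Now $\beta_{1n}-\beta_{2n}\to\ln\sqrt2>1/3$. For each large $n$, therefore, $\beta_{1n}\ge1/6$ or $\beta_{2n}\le-1/6$. So the maximum exceeds $C'+1$ on one of the events $\{\xi_n>6(C'+1)\}$ and $\{\xi_n<-6(C'+1)\}$. By (iii), both events have probability bounded away from zero. This proves (iv). □
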